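\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\para}[1]{\vspace{3pt}\noindent\textbf{#1}\ }
\newcommand{\R}{\mathbb{R}}
\newcommand{\sK}{\mathbb{K}}
\newcommand{\sQ}{\mathbb{Q}}
\newcommand{\va}{{\bm a}}
\newcommand{\vb}{{\bm b}}
\newcommand{\vh}{{\bm h}}
\newcommand{\vk}{{\bm k}}
\newcommand{\vq}{{\bm q}}
\newcommand{\vu}{{\bm u}}
\newcommand{\mW}{{\bm W}}

\title{How Simple is Dynamic Graph Attention?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
GATv2 is a standard attention layer for graphs. Its main theoretical guarantee, due to
Brody, Alon and Yahav, is that it computes \emph{dynamic} attention: whichever key is
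assigned to each query, some choice of weights makes every query prefer its assigned key.
The original proof obtains these weights from the universal approximation theorem.
In this paper we write them down. We use \emph{two hidden units per query}, and check the
construction in a few lines, using only that LeakyReLU is linear on each side of zero.
The proof involves neither approximation nor interpolation, and holds for every set of node
representations in every dimension. It also shows that width $2n$ suffices for $n$ nodes,
which is optimal up to a constant factor in the worst case.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In an attentive graph neural network, a node acts as a \emph{query}, its neighbors act as
\emph{keys}, and a learned score determines how much each key contributes to the node's next
state. A basic requirement of such a score is that different queries be able to prefer
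different keys. \citet{brody2022} showed that the Graph Attention Network
\citep[GAT;][]{velickovic2018} fails this requirement. They proposed GATv2, and proved that it
can realize \emph{every} assignment of preferred keys to queries.

The two halves of this separation rest on very different arguments. The limitation of GAT
follows at once from monotonicity. For GATv2, Brody et al.\ prescribe a score of $0$ or $1$ for
each of the $n^2$ query--key pairs, extend these values to a continuous function, and apply
the universal approximation theorem \citep{cybenko1989,hornik1991,leshno1993}. The work is thus
done inside the cited theorem, and the proof gives neither the weights nor their number.

We observe that there is no need to prescribe the scores. Attention compares keys for one query
at a time, so \emph{any term that does not depend on the key is harmless}, however large it is.
We give each query a mirrored pair of hidden units. For that query, the pair sits at the corner
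of LeakyReLU and measures the distance to the assigned key. For any other query, both units lie
on the same linear piece, and the key cancels from their sum. After projecting the keys to
distinct numbers $y_1,\dots,y_n$, the score of key $j$ for query $i$ is exactly
\[
  (\text{a term depending only on } i)\;-\;(\text{a positive constant})\cdot
  \bigl|y_j-y_{\varphi(i)}\bigr|,
\]
where $\varphi(i)$ is the key assigned to $i$.

In summary, our contribution is a short and self-contained proof that GATv2 computes dynamic
attention (Theorem~\ref{thm:dynamic}). The entire proof is in Section~\ref{sec:building}.
Section~\ref{sec:eval} works through an example and compares the proof with the alternatives.

\section{Preliminaries}
\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, and $\|$ for concatenation. We denote LeakyReLU by $\rho$: for a
fixed slope $0\le\lambda<1$,
\[
  \rho(z)=z \quad\text{for } z\ge 0, \qquad\qquad \rho(z)=\lambda z \quad\text{for } z\le 0.
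\]
The case $\lambda=0$ is ReLU. On vectors, $\rho$ acts coordinatewise.

\subsection{Graph Attention Layers}

Consider a graph on $[n]$ in which node $i$ has a representation $\vh_i\in\R^d$ and a
neighborhood $\mathcal N_i$. Given a scoring function $e:\R^d\times\R^d\to\R$, an attention
layer weighs the message from $j\in\mathcal N_i$ to $i$ by
\begin{equation}
  \alpha_{ij}=\frac{\exp e(\vh_i,\vh_j)}{\sum_{j'\in\mathcal N_i}\exp e(\vh_i,\vh_{j'})}.
  \label{eq:softmax}
\end{equation}
For a fixed $i$, the coefficients $\alpha_{ij}$ are ordered exactly as the scores are. It
therefore suffices to study the scores.

\subsection{GAT and GATv2}

The two scoring functions are
\begin{align}
  &\text{GAT \citep{velickovic2018}:} &
  e(\vq,\vk)&=\rho\bigl(\va^\top[\mW\vq\,\|\,\mW\vk]\bigr), \label{eq:gat}\\
  &\text{GATv2 \citep{brody2022}:} &
  e(\vq,\vk)&=\va^\top\rho\bigl(\mW[\vq\,\|\,\vk]+\vb\bigr). \label{eq:gatv2}
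\end{align}
In GAT, $\mW\in\R^{d'\times d}$ and $\va\in\R^{2d'}$. In GATv2, $\mW\in\R^{d'\times 2d}$ and
$\va,\vb\in\R^{d'}$. Thus a GATv2 score is a linear combination of $d'$ \emph{hidden units},
each of which applies $\rho$ to an affine function of $(\vq,\vk)$. We call $d'$ the \emph{width}.

This is the setting of Brody et al. They introduce the bias $\vb$ in a footnote to their
definition, and their use of universal approximation leaves the width free. Their theorem needs
both conventions (Appendix~\ref{app:necessary}). The elements of a set of queries, or of a set
of keys, are listed without repetition; no function could score two equal keys differently.

\section{The Expressive Power of GAT and GATv2}
\label{sec:expressive}

We first recall the two kinds of attention (Section~\ref{sec:defs}) and the limitation of GAT
(Section~\ref{sec:static}), both from \citet{brody2022}. We then give the new proof for GATv2
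(Section~\ref{sec:building}).

\subsection{Static and Dynamic Attention}
\label{sec:defs}

Let $\sQ=\{\vq_1,\dots,\vq_m\}$ and $\sK=\{\vk_1,\dots,\vk_n\}$ be subsets of $\R^d$, and let
$\mathcal F$ be a family of scoring functions.

\begin{definition}[Static attention]
$\mathcal F$ computes \emph{static} attention for $\sQ$ and $\sK$ if each $e\in\mathcal F$ has an
index $j^*$ with $e(\vq_i,\vk_{j^*})\ge e(\vq_i,\vk_j)$ for all $i\in[m]$ and $j\in[n]$.
\end{definition}

\begin{definition}[Dynamic attention]
$\mathcal F$ computes \emph{dynamic} attention for $\sQ$ and $\sK$ if each mapping
$\varphi:[m]\to[n]$ is \emph{realized} by some $e\in\mathcal F$, meaning that
\[
  e(\vq_i,\vk_{\varphi(i)})>e(\vq_i,\vk_j)
  \qquad\text{for all } i\in[m] \text{ and } j\in[n]\setminus\{\varphi(i)\}.
\]
\end{definition}

\subsection{Why GAT is Static}
\label{sec:static}

For completeness we include the negative half of the separation, with its original argument.
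It is not used later.

\begin{theorem}[\citealp{brody2022}, Theorem 1]
\label{thm:static}
For every set $\sQ=\sK=\{\vh_1,\dots,\vh_n\}$, the attention computed by GAT is static.
If $n>1$, it is not dynamic.
\end{theorem}

\begin{proof}
Splitting $\va=[\va_1\|\va_2]$ gives $e(\vq,\vk)=\rho(\va_1^\top\mW\vq+\va_2^\top\mW\vk)$.
Since $\rho$ is nondecreasing, an index $j^*$ that maximizes $\va_2^\top\mW\vh_j$ has the top
score for all queries. A query $i\ne j^*$ then cannot strictly prefer key $i$, so the identity
mapping is not realized.
\end{proof}

\subsection{Building Dynamic Attention from Two Units per Query}
\label{sec:building}

\para{A mirrored pair} All that we need to know about LeakyReLU is
\begin{equation}
  \rho(s+t)+\rho(s-t)=
  \begin{cases}
    (1-\lambda)\,|t| & \text{if } s=0,\\
    2\rho(s)         & \text{if } |s|\ge|t|.
  \end{cases}
  \label{eq:pair}
\end{equation}
In the first case, the two summands are $|t|$ and $-\lambda|t|$. In the second, $s-t$, $s$ and
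$s+t$ all lie in $[0,\infty)$ or all lie in $(-\infty,0]$, and $\rho$ is linear there.
We let the query determine $s$ and the key determine $t$.

\begin{theorem}
\label{thm:dynamic}
For all sets $\sQ=\{\vq_1,\dots,\vq_m\}$ and $\sK=\{\vk_1,\dots,\vk_n\}$ in $\R^d$, GATv2 of
width $2m$ computes dynamic attention.
\end{theorem}

Taking $\sQ=\sK=\{\vh_1,\dots,\vh_n\}$ gives Theorem~2 of \citet{brody2022}.

\begin{proof}
Finitely many hyperplanes do not cover $\R^d$, so there is a vector $\vu$ that is orthogonal to
no difference of two distinct queries or of two distinct keys. Then the numbers
$x_i=\vu^\top\vq_i$ are distinct, and so are the numbers $y_j=\vu^\top\vk_j$. Take $M$ so large
that $M|x_i-x_r|\ge\max_{j,l}|y_j-y_l|$ whenever $i\ne r$. Given $\varphi:[m]\to[n]$, define
\begin{equation}
  e(\vq,\vk)=-\sum_{r=1}^{m}\sum_{\pm}
  \rho\Bigl(M\bigl(\vu^\top\vq-x_r\bigr)\pm\bigl(\vu^\top\vk-y_{\varphi(r)}\bigr)\Bigr).
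  \label{eq:construction}
\end{equation}
Each argument of $\rho$ is affine in $(\vq,\vk)$, so this is a GATv2 score of width $2m$.

At $(\vq_i,\vk_j)$, the $r$-th inner sum is \eqref{eq:pair} with $s=M(x_i-x_r)$ and
$t=y_j-y_{\varphi(r)}$. The first case applies for $r=i$, and the second for every $r\ne i$.
Hence
\begin{equation}
  e(\vq_i,\vk_j)=-(1-\lambda)\,\bigl|y_j-y_{\varphi(i)}\bigr|
  \;-\;2\sum_{r\ne i}\rho\bigl(M(x_i-x_r)\bigr).
  \label{eq:score}
\end{equation}
The last sum does not depend on $j$. The first term is zero for $j=\varphi(i)$ and negative for
every other $j$. Thus $e$ realizes $\varphi$.
\end{proof}

\para{The weights} In the notation of \eqref{eq:gatv2}, the hidden unit $(r,\pm)$ has
\[
  \text{row of }\mW:\ [M\vu^\top\,\|\,{\pm\vu^\top}],\qquad
  \text{entry of }\vb:\ {-Mx_r}\mp y_{\varphi(r)},\qquad
  \text{entry of }\va:\ {-1}.
\]
In particular, \emph{only the bias depends on $\varphi$}. One vector $\va$ and one matrix $\mW$,
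of rank at most two, serve all $n^m$ mappings.

\para{Complexity} For $n$ nodes, every width $d'\ge 2n$ works, since extra units can be given
output weight zero. Conversely, in every dimension there are $n$ representations that require
$d'\ge(n-2)/2$ (Appendix~\ref{app:necessary}).

\section{Evaluation}
\label{sec:eval}

We first evaluate the construction on a small instance (Section~\ref{sec:example}), and then
compare it with other routes to the theorem (Section~\ref{sec:comparison}).

\subsection{A Worked Example}
\label{sec:example}

\para{Setup} Let $d=1$, $\lambda=0.2$ and $\sQ=\sK=\{1,2,3\}$, and let $\varphi$ be the cycle
$1\mapsto2\mapsto3\mapsto1$. We may take $\vu=1$ and $M=2$.

\para{Results} The six hidden units of \eqref{eq:construction} give the following scores, with
one row per query:
\[
  \begin{pmatrix}
    1.6 & \mathbf{2.4} & 1.6\\
    -4.8 & -4.0 & \mathbf{-3.2}\\
    \mathbf{-12.0} & -12.8 & -13.6
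  \end{pmatrix}.
\]
Row $i$ peaks in column $\varphi(i)$. The rows sit at very different levels, and the softmax
\eqref{eq:softmax} discards these levels.

\subsection{Comparison with Other Proofs}
\label{sec:comparison}

The only published proof of the theorem that we know of is the original one. However, known
constructions for fitting finitely many points can replace universal approximation in that proof,
so we compare with two such adaptations as well (Table~\ref{tab:comparison}).

\begin{table}[h]
\centering
\small
\caption{Routes to dynamic attention on $n$ nodes. ${\dagger}$ marks a general-purpose
construction that we adapted to GATv2 for this comparison.}
\label{tab:comparison}
\vspace{4pt}
\begin{tabular}{@{}llc@{}}
\toprule
Route & Ingredients & Width\\
\midrule
\citet{brody2022} & continuous extension, universal approximation, error margin & not given\\
Triangular system$^\dagger$ & separate and sort the $n^2$ pairs, solve, convert ReLU to $\rho$
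  & $2n^2$\\
Hat functions$^\dagger$ & isolate $n$ of the $n^2$ pairs in slabs, put a hat on each & $3n$\\
\midrule
This work & separate the $n$ nodes, apply \eqref{eq:pair} & $2n$\\
\bottomrule
\end{tabular}
\end{table}

\para{Triangular system} \citet{zhang2017} fit arbitrary values at $N$ points with $N$ ReLU units.
They project the points to a line, place thresholds between consecutive projections, and solve a
triangular linear system. Here one would take the $N=n^2$ points $[\vh_i\|\vh_j]$, and then
substitute $\mathrm{ReLU}(z)=(\rho(z)+\lambda\rho(-z))/(1-\lambda^2)$. Our proof has no sorting,
linear system or conversion.

\para{Hat functions} In the manner of \citet{baum1988}, one can enclose each point
$[\vh_i\|\vh_{\varphi(i)}]$ in a thin slab of $\R^{2d}$ that avoids all other pairs, and raise the
score on that slab with the familiar hat function $s\mapsto\rho(s+t)-2\rho(s)+\rho(s-t)$.
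This route is also elementary, and it is the closest to ours. It still fits a prescribed table of
$n^2$ scores. In \eqref{eq:construction}, the position $s$ depends on the query alone, and the key
sets the size $t$ of the hat. This brings two savings: we separate nodes rather than pairs, and we
drop the middle unit $-2\rho(s)$, which no longer involves the key.

\subsection{Discussion}

\para{Is anything lost by avoiding universal approximation?} Nothing is lost in the theorem.
We assume no linear independence or general position, and no relation between $n$ and $d$.
The attention can also be made as sharp as desired. If $\va$ is multiplied by $T>0$, then
\eqref{eq:softmax} and \eqref{eq:score} give
\[
  \alpha_{ij}\;\propto\;\exp\bigl(-T(1-\lambda)\,|y_j-y_{\varphi(i)}|\bigr),
\]
so $\alpha_{i,\varphi(i)}\to1$ as $T\to\infty$ whenever $\varphi(i)\in\mathcal N_i$.

In a remark after their proof, Brody et al.\ note that LeakyReLU could be replaced by other common
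non-polynomial activations, and they name ReLU, the sigmoid and $\tanh$. Our proof includes ReLU,
and Appendix~\ref{app:nonlinearity} handles the other two at the same width. We do not treat
arbitrary non-polynomial activations.

\section{Related Work}
\label{sec:related}

\para{Expressivity of graph attention} GATv2, the notions of static and dynamic attention, and
the separation between GAT and GATv2 are all due to \citet{brody2022}. \citet{cai2023} use GATv2
to select individual nodes, again by way of universal approximation. \citet{fang2025} study whole
rankings of neighbors under a limited parameter budget. They also note that inserting a negated
absolute value makes the GAT score non-static.

\para{Explicit attention scores} \citet{fountoulakis2023} construct a two-layer LeakyReLU score
that tells intra-class from inter-class edges in a random graph model. \citet{ma2026} use the
standard identity $\rho(t)+\rho(-t)=(1-\lambda)|t|$, which is the first case of \eqref{eq:pair},
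to make GATv2 compute a negated weighted $\ell_1$ distance between query and key. These scores
implement particular notions of similarity. The second case of \eqref{eq:pair} is what lets us
give each query an arbitrary target of its own.

\para{Memorization by shallow networks} Projecting a finite set injectively to a line is a standard
first step in this area \citep{zhang2017,yun2019}. \citet{bubeck2020} extend the slab construction
of \citet{baum1988} from threshold units to ReLU. They use \emph{differences} of two nearby units
that lie on the same linear piece at every data point. Our cancellation applies the same principle
to a \emph{sum}. The lower bound in Appendix~\ref{app:necessary} is an instance of the usual
counting of breakpoints; see, for example, \citet{devore2021}. We claim none of these ingredients
as new. To our knowledge, the construction \eqref{eq:construction} and the resulting proof are new.

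\section{Conclusion}
\label{sec:conclusion}

We gave a direct proof that GATv2 computes dynamic attention. Each query receives two hidden
units, which measure the distance to its assigned key and are blind to the key for all other
queries. The proof yields explicit weights and a width of optimal order. With it, both halves of
the separation of \citet{brody2022} follow from the shape of LeakyReLU: GAT is static because this
function is monotone, and GATv2 is dynamic because it has two linear pieces that meet at a corner.

\appendix

\section{Width, Bias and Untied Weights are Necessary}
\label{app:necessary}

Like the original proof, ours uses a width that depends on the input set, a bias, and a matrix
$\mW$ whose two halves may differ. We show here that no proof can do without any of these.
Theorem~\ref{thm:dynamic} does not rely on this appendix.

\begin{proposition}
Let $\sQ=\sK=\{\vh_1,\dots,\vh_n\}\subset\R^d$ with $n\ge3$, and let $\vh\in\R^d$ be nonzero.
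\begin{enumerate}
\item[(a)] If $\vh_i=i\vh$ for all $i$, and GATv2 of width $d'$ computes dynamic attention, then
$d'\ge(n-2)/2$.
\item[(b)] If $(\vh_1,\vh_2,\vh_3)=(\vh,2\vh,4\vh)$, then GATv2 restricted to $\vb=\bm 0$ does not
compute dynamic attention at any width.
\item[(c)] GATv2 restricted to $\mW=[\mW'\|\mW']$ does not compute dynamic attention at any width.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $e_{ij}=e(\vh_i,\vh_j)$.

(a) Let $e$ realize the mapping that sends odd indices to $1$ and even indices to $2$. The function
$D(z)=e(z\vh,\vh_1)-e(z\vh,\vh_2)$ is continuous and piecewise linear. It has at most $2d'$
breakpoints, since each hidden unit contributes at most one to each of the two terms. The sign of
$D(i)$ is $(-1)^{i+1}$. So for each $i\in[n-1]$ there is a point $z_i\in(i,i+1)$, not a breakpoint,
at which the slope of $D$ has sign $(-1)^i$. Each of the $n-2$ disjoint intervals $(z_i,z_{i+1})$
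must then contain a breakpoint, and hence $2d'\ge n-2$.

(b) Without a bias, $e(2\vq,2\vk)=2e(\vq,\vk)$. Thus $e_{11}>e_{12}$ implies $e_{22}>e_{23}$, and
no mapping with $\varphi(1)=1$ and $\varphi(2)=3$ is realized.

(c) The score now depends only on $\vq+\vk$, so it is symmetric. Realizing a mapping with
$1\mapsto2\mapsto3\mapsto1$ would give $e_{12}>e_{13}=e_{31}>e_{32}=e_{23}>e_{21}=e_{12}$,
a contradiction.
\end{proof}

Brody et al.\ impose the restriction in (c) in their experiments, to control the number of
parameters. Their theorem, like ours, concerns the unrestricted layer \eqref{eq:gatv2}.

\section{Other Nonlinearities}
\label{app:nonlinearity}

\begin{proposition}
Theorem~\ref{thm:dynamic} remains true when $\rho$ in \eqref{eq:gatv2} is replaced by $\tanh$ or by
the logistic sigmoid.
\end{proposition}

\begin{proof}
The function
\[
  B(z)=\tanh(z+1)-\tanh(z-1)=\frac{2\sinh 2}{\cosh 2z+\cosh 2}
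\]
attains its maximum only at $0$, and tends to $0$ as $|z|\to\infty$. It is a linear combination of
two $\tanh$ units. It is also a linear combination of two sigmoid units, because
$\tanh z=2\,\mathrm{sigmoid}(2z)-1$ and the constants cancel. With $\vu$, $x_i$ and $y_j$ as in the
proof of Theorem~\ref{thm:dynamic}, define the score of width $2m$
\[
  e_M(\vq,\vk)=\sum_{r=1}^m
  B\Bigl(M\bigl(\vu^\top\vq-x_r\bigr)+\vu^\top\vk-y_{\varphi(r)}\Bigr).
\]
As $M\to\infty$, we have $e_M(\vq_i,\vk_j)\to B(y_j-y_{\varphi(i)})$. This limit is strictly larger
for $j=\varphi(i)$ than for any other $j$. There are finitely many such inequalities, so $e_M$
satisfies all of them once $M$ is large enough.
\end{proof}

\end{document}
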